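# Sequential Facility Location Beyond Approximate Submodularity: Algorithms and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $k$ representatives for sequential data when the utility rewards both encoding quality and the transitions between consecutive representatives. Elhamifar (2019) proved a $1-1/e-O(\varepsilon k)$ guarantee for this problem, where $\varepsilon$ measures how much the transition scores entering a state vary. We give a deterministic polynomial-time algorithm whose guarantee does not depend on $k$. Up to an arbitrarily small loss, it attains the optimal ratio $1-1/e$ for every $\varepsilon\le0.344$, and the ratio $1/(2+e^{-2})>0.468$ for arbitrary non-negative transition scores. We also prove that exceeding $(1+\varepsilon)/(1+3\varepsilon)$ by any constant is NP-hard. In particular, $1/2$ cannot be beaten in general, and our ratio is within a factor $0.936$ of the best possible for every $\varepsilon$. Finally, we show that the original greedy algorithm itself achieves $1-1/e-O(\varepsilon)$.

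## 1. Introduction

Subset selection summarizes a large dataset by a few informative items. A standard utility for this task is the facility location function, which credits each data point with its similarity to the best selected item. This function is monotone and submodular, so the greedy algorithm maximizes it within a factor $1-1/e$ under a cardinality constraint (Nemhauser et al., 1978). No larger constant is achievable in polynomial time unless P = NP (Feige, 1998).

**Sequential Facility Location:** In video or text, consecutive representatives should also be compatible with each other. Building on Elhamifar & De Paolis Kaluza (2017), Elhamifar (2019) added Markov transition scores to cardinality-constrained facility location. Theorem 1 of that paper assumes that the scores entering each state agree up to factors $1\pm\varepsilon$. It shows that the utility is then $\varepsilon$-approximately submodular, and deduces from Horel & Singer (2016) that greedy has ratio $1-1/e-O(\varepsilon k)$. This bound is informative only for $\varepsilon=O(1/k)$. Running greedy on the approximating submodular function instead gives $(1-1/e)\frac{1-\varepsilon}{1+\varepsilon}$, which is below $1-1/e$ for all $\varepsilon>0$ and vanishes as $\varepsilon\to1$. We know of no stronger guarantee for this problem.

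General results on non-submodular maximization do not fill the gap. With only oracle access, approximate submodularity at a fixed $\varepsilon>0$ allows no constant ratio with polynomially many queries (Horel & Singer, 2016). The submodularity ratio used by Bian et al. (2017) can be zero here for every $\varepsilon>0$, as in Example 1 below. Guarantees based on bounded complementarity (Chen et al., 2019) deteriorate as items interact with more other items. The sequence models of Tschiatschek et al. (2017) and Mitrovic et al. (2018) concern a different task, that of ordering the selected items.

**Paper Contributions:** We locate the best polynomial-time ratio between

$$
\alpha(\varepsilon)\triangleq\min\Big\{1-\frac1e,\ \frac{1+\varepsilon}{1+(3+2e^{-2})\varepsilon}\Big\}
\quad\text{and}\quad
\alpha^+(\varepsilon)\triangleq\min\Big\{1-\frac1e,\ \frac{1+\varepsilon}{1+3\varepsilon}\Big\}.
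$$

Theorem 1 gives the algorithm and Theorem 3 the hardness result. The two bounds coincide for $\varepsilon\le0.344$, while a small gap remains for larger $\varepsilon$; see Table 1. Both include $\varepsilon=1$, which places no restriction on the non-negative transition scores. In addition, Theorem 2 removes the factor $k$ from the guarantee of the original greedy algorithm.

| $\varepsilon$ | 0.1 | 1/3 | 0.5 | 0.8 | 1 |
|---|---|---|---|---|---|
| Greedy on the submodular approximation | 0.517 | 0.316 | 0.211 | 0.070 | 0 |
| Theorem 1 | **0.632** | **0.632** | **0.569** | **0.498** | **0.468** |
| Upper bound (Theorem 3) | 0.632 | 0.632 | 0.600 | 0.529 | 0.500 |

*Table 1: Approximation ratios for unrestricted $k$.*

The algorithm rests on two observations. First, an optimal solution splits into bundles of constant size that supply each state with its best successor, at almost no cost in budget. Second, a constant number of states suffices to collect almost the largest possible transition score, so these states can fill the intervals that the selected bundles miss.

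Several of our tools are standard. We sample from a configuration linear program, as in Fleischer et al. (2006), and cut trees into small pieces, as in Frederickson (1985). Selecting items together with a neighbor was studied for knapsack problems by Borradaile et al. (2012). Separate guarantees for two parts of an objective appear in Sviridenko et al. (2017). Our reduction borrows the layering of Dinur et al. (2005).

## 2. Background Review

In this section, we recall the utility function and state the two hardness results that we use.

### 2.1. Sequential Subset Selection

An instance has states $[M]=\{1,\dots,M\}$, times $[T]$, a budget $k\le M$, similarities $s_{i,t}$, initial scores $q^0_i$, transition scores $q(i,j)$ and a weight $\beta$. All numbers are non-negative rationals. As in Elhamifar (2019), log-probabilities are shifted to be non-negative, and ratios refer to the shifted objective. The goal is to maximize

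$$
f(\mathcal S)\triangleq\max_{r\in\mathcal S^T}\ \sum_{t=1}^T s_{r_t,t}+\beta\Big(q^0_{r_1}+\sum_{t=1}^{T-1}q(r_t,r_{t+1})\Big)
$$

over $|\mathcal S|\le k$, where $f(\varnothing)=0$. The function $f$ is monotone and can be evaluated by dynamic programming.

**Definition 1** *An instance has level $\varepsilon\in[0,1]$ if $q(i,j)=\bar q_j\psi_{i,j}$ for some $\bar q_j\ge0$ and $\psi_{i,j}\in[1-\varepsilon,1+\varepsilon]$.*

For $\varepsilon<1$, this is the hypothesis of Theorem 1 in Elhamifar (2019). Every instance has level $1$. Set

$$
\rho\triangleq\frac{1-\varepsilon}{1+\varepsilon},\qquad \theta\triangleq1-\rho=\frac{2\varepsilon}{1+\varepsilon},\qquad \ell(j)\triangleq\min_i q(i,j).
$$

Having level $\varepsilon$ is equivalent to

$$
\ell(j)\ge\rho\,q(i,j)\quad\text{for all } i,j. \tag{1}
$$

In particular, the smallest level of an instance is easy to compute.

### 2.2. Coverage and Label Cover

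**Fact 1** (Feige, 1998) *For every $\delta>0$, it is NP-hard to approximate within $1-1/e+\delta$ the largest number of elements covered by $k$ sets from a given family.*

A *Label Cover* instance is a simple bipartite graph $(U,V,E)$ with a relation $R_{uv}\subseteq\Sigma^2$ on each edge. Its value is the largest fraction of edges whose relations are satisfied by a labeling $U\cup V\to\Sigma$. The next fact is the PCP theorem combined with parallel repetition (Arora et al., 1998; Raz, 1998), applied to the regular formulas of Feige (1998).

**Fact 2** *For every $\eta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish value $1$ from value at most $\eta$, even when all vertices on the same side have the same degree.*

We may also assume $|U|=|V|$. To arrange this, take $|V|$ copies of each vertex of $U$ and $|U|$ copies of each vertex of $V$, and join all copies of adjacent vertices by the original relation. The value does not decrease. It does not increase either, since each original vertex can take the label of a random copy.

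## 3. Budget-Independent Sequential Facility Location

In this section, we formulate a linear program over bundles of states, describe how to round it, and analyze the resulting algorithm.

### 3.1. Problem Formulation

Replace $s_{i,1}$ by $s_{i,1}+\beta q^0_i$ and $q$ by $\beta q$, which preserves (1). A *walk* is any $r\in[M]^T$. Its value is $F(r)\triangleq A(r)+Q(r)$, where

$$
A(r)\triangleq\sum_{t=1}^Ts_{r_t,t},\qquad Q(r)\triangleq\sum_{t=1}^{T-1}q(r_t,r_{t+1}).
$$

We seek a walk of maximum value with at most $k$ distinct states. Fix an optimal walk $o$, let $O$ be its set of states, and write $A^*=A(o)$, $Q^*=Q(o)$ and $\mathrm{OPT}=A^*+Q^*$.

Let $L\ge32$ be an even integer, which controls the accuracy. If $k<L^3$, we solve the problem exactly by enumeration. If $T\le k$, the budget is no constraint and dynamic programming finds an optimal walk. For the algorithm and Lemmas 1–4, we therefore assume $T>k\ge L^3$. We also assume $\varepsilon\ge1/3$, that is,

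$$
\theta\ge1/2. \tag{2}
$$

This loses nothing, because an instance of smaller level also has level $1/3$, and $\alpha(1/3)=1-1/e$. Define

$$
B\triangleq L^2+2L,\qquad N\triangleq\Big\lceil\frac{(1+2/L)k}{L^2}\Big\rceil,\qquad z_m\triangleq\Big(1-\frac mN\Big)^N\quad(m=1,2,3),
$$

and let $p\triangleq1-z_1$ and $\mu\triangleq z_1-z_2$. Note that $N\ge L\ge32$. From $1-x^2\le(1-x)e^x\le1$ on $[0,1]$ and Bernoulli's inequality, we obtain

$$
e^{-m}(1-m^2/N)\le z_m\le e^{-m},\qquad 0\le\mu\le e^{-1}-\tfrac78e^{-2}<\tfrac14. \tag{3}
$$

A *configuration* $c=(r^c,J_c)$ consists of a walk $r^c$ with at most $B$ distinct states and a set $J_c\subseteq[T]$ of times that it *claims*. Write $q^c_t\triangleq q(r^c_t,r^c_{t+1})$, and define

$$
v(c)\triangleq p\sum_{t\in J_c}s_{r^c_t,t}+\sum_{t=1}^{T-1}v_t(c),\qquad
v_t(c)\triangleq\begin{cases}
p\,\ell(r^c_{t+1}),& t\notin J_c,\ t+1\in J_c,\\
\mu\,q^c_t,& t\in J_c,\ t+1\notin J_c,\\
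(p\rho+\mu)\,q^c_t,& t\in J_c,\ t+1\in J_c,\\
0,&\text{otherwise.}
\end{cases}
$$

Our linear program chooses $N$ configurations fractionally, so that every time is claimed once:

$$
\max_{x\ge0}\ \sum_cx_c\,v(c)\qquad\text{s.t.}\qquad\sum_cx_c=N,\qquad\sum_{c:\,t\in J_c}x_c=1\quad\forall t\in[T]. \tag{4}
$$

### 3.2. Bundle Rounding

We first find, by enumeration, an $L$-periodic sequence of states $(w_u)_{u\in\mathbb Z}$ that maximizes

$$
\lambda\triangleq\frac1L\sum_{u=1}^Lq(w_u,w_{u+1}).
$$

Let $\Lambda\triangleq(T-1)\lambda$. For $\tau\in[L]$, we call the walk $(w_{t+\tau})_{t\in[T]}$ a *shift* of $w$.

Given an optimal solution $x$ of (4), draw $N$ configurations independently, each draw being $c$ with probability $x_c/N$. Independently, draw $\tau\in[L]$ uniformly. The *owner* of a time $t$ is the first drawn configuration that claims $t$. A time with no owner is *vacant*, and we regard time $0$ as vacant. Define

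$$
\hat r_t\triangleq\begin{cases}
r^c_t,&\text{if $c$ owns $t$},\\
r^c_t,&\text{if $t$ is vacant and $c$ owns $t-1$},\\
w_{t+\tau},&\text{if $t-1$ and $t$ are both vacant.}
\end{cases} \tag{5}
$$

Thus, on entering a vacant interval, the walk follows the last owner for one more step and then moves to $w$.

> **Algorithm 1: Bundle Rounding**
>
> **Input:** An instance with $T>k\ge L^3$.
> 1. Compute $w$ and an optimal solution of (4).
> 2. By conditional expectations, find an outcome of (5) with value at least $\mathbb E F(\hat r)$.
> 3. While this walk has more than $k$ distinct states, find the state for which the similarity and transition terms involving it have the smallest sum. Replace all its occurrences by another state of the walk.
>
> **Output:** The states of the resulting walk or of the best shift of $w$, whichever walk has the larger value.

**Computational Complexity.** Program (4) has a compact flow formulation. For each nonempty $C\subseteq[M]$ with $|C|\le B$, create nodes $(C,t,i,b)$, where $t\in[T]$, $i\in C$, and $b\in\{0,1\}$ records whether $t$ is claimed. For each $C$, join all nodes at time $t$ to all nodes at time $t+1$. Add a common source before time $1$ and a common sink after time $T$.

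Source–sink paths describe exactly the configurations, and $v(c)$ is a sum of node and arc weights along the path. So (4) asks for a maximum-weight flow of value $N$ that, for each $t$, sends one unit in total through the nodes at time $t$ with $b=1$. This linear program has size $M^{O(L^2)}T$. Path decomposition turns its solution into an optimal $x$ with polynomial support.

In step 2, each term of $F(\hat r)$ depends only on $\tau$ and the owners of at most three consecutive times. As the draws are made, this triple of owners evolves as a Markov chain with polynomially many states. Hence conditional expectations can be computed exactly, and we can fix $\tau$ and then each draw without decreasing the expectation. Including the enumeration for small $k$, the running time is $n^{O(L^3)}$ for input length $n$.

### 3.3. Theoretical Analysis

We begin with an example showing that greedy selection cannot achieve $\alpha(\varepsilon)$ in general.

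**Example 1** *Let $T\ge k\ge2$, and take states $1,\dots,k,a,b$. Set $s_{i,i}=\zeta>0$ for $i\in[k]$, and set all other similarities to zero. Let $q(a,b)=q(b,a)=1$, and let all other transition scores be $\rho$. The instance has level $\varepsilon$. Greedy selects $1,\dots,k$ and obtains $\rho(T-1)+k\zeta$, whereas $f(\{a,b\})=T-1$. Letting $\zeta\to0$, its worst-case ratio is at most $\rho$. This is below $1-1/e$ once $\varepsilon>1/(2e-1)\approx0.225$, and it is zero at $\varepsilon=1$.*

**Theorem 1** *For every fixed $\delta>0$, there is a deterministic polynomial-time algorithm that, given an instance of level $\varepsilon\in[0,1]$ with any budget $k$ and any $\beta\ge0$, returns a set $\mathcal S$ with $|\mathcal S|\le k$ and*

$$
f(\mathcal S)\ge\Big(\min\Big\{1-\frac1e,\ \frac{1+\varepsilon}{1+(3+2e^{-2})\varepsilon}\Big\}-\delta\Big)\mathrm{OPT}.
$$

The proof uses four lemmas. The first concerns the periodic sequence.

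**Lemma 1** *We have $q(i,j)\le2\lambda$ for all $i,j$, and $\Lambda\ge(1-2/L)Q^*$. Some shift of $w$ has value at least $\Lambda$.*

*Proof.* Since $L$ is even, the sequence alternating between $i$ and $j$ is $L$-periodic. Its mean score is at least $q(i,j)/2$, which gives the first claim.

Any stretch of at most $L-1$ consecutive transitions of $o$ extends to an $L$-periodic sequence, so its total score is at most $L\lambda$. As $T-1\ge L^3$,

$$
Q^*\le L\lambda\Big\lceil\frac{T-1}{L-1}\Big\rceil\le\Big(\frac L{L-1}+\frac1{L^2}\Big)\Lambda\le\Big(1+\frac2L\Big)\Lambda .
$$

This gives the second claim. Finally, the average of $Q$ over the $L$ shifts equals $\Lambda$. ∎

Next, we split the optimal solution into bundles.

**Lemma 2** *For every map $\sigma:O\to O$, the set $O$ can be partitioned into $N$ possibly empty groups $G$, each satisfying $|G\cup\sigma(G)|\le B$.*

*Proof.* Draw the arcs $i\to\sigma(i)$ and delete one arc from every cycle, including loops. This leaves a rooted forest in which $\sigma(i)$ is the parent of each non-root $i$. The vertex set of each tree is closed under $\sigma$.

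While some vertex has at least $L$ proper descendants, choose a deepest such vertex $y$. Each subtree rooted at a child of $y$ has at most $L$ vertices. Hence some union $K$ of these subtrees satisfies $L\le|K|\le2L-1$. Remove $K$ and call it a *piece*. It satisfies $\sigma(K)\subseteq K\cup\{y\}$. There are at most $k/L$ such removals.

Each remaining tree has at most $L$ vertices, and we make it a piece too. Only its root can be mapped outside it, and this happens only if something was removed from that tree. Define the *size* of a piece $K$ as $|K\cup\sigma(K)|$. Then every size is at most $2L$, and the sizes sum to at most $k+2k/L$.

Add the pieces to groups one at a time, closing a group when its sizes sum to at least $L^2$. Each group has total size at most $L^2+2L=B$, and there are at most $N$ groups. ∎

**Lemma 3** *The optimal value of (4) is at least $pA^*+(p\rho+\mu)Q^*$.*

*Proof.* For $i\in O$, let $\sigma(i)$ maximize $q(i,j)$ over $j\in O$, and apply Lemma 2. For a nonempty group $G$, form the configuration with $J=\{t:o_t\in G\}$ and

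$$
r_t=\begin{cases}o_t,&t\in J,\\ \sigma(o_{t-1}),&t\notin J,\ t-1\in J,\\ \text{a fixed member of }G,&\text{otherwise.}\end{cases}
$$

This walk has at most $B$ distinct states. For an empty group, use a constant walk and $J=\varnothing$. Assigning one unit of weight per group gives a feasible solution of (4), whose similarity terms sum to $pA^*$.

Fix $t<T$. If $o_t$ and $o_{t+1}$ lie in the same group, that group contributes $(p\rho+\mu)q(o_t,o_{t+1})$ through $v_t$. Otherwise, their two groups contribute

$$
\mu\,q(o_t,\sigma(o_t))+p\,\ell(o_{t+1})\ge(\mu+p\rho)\,q(o_t,o_{t+1}),
$$

by the choice of $\sigma$ and (1). Summing over $t$ proves the lemma. ∎

The main step is the analysis of the rounding. A configuration can claim many times, so the owners of different times are correlated. The following bound holds for every pattern of claims.

**Lemma 4** *For every feasible solution $x$ of (4), the walk (5) satisfies*

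$$
\mathbb EF(\hat r)\ge\sum_cx_c\,v(c)+(\rho z_2+\theta z_3)\Lambda .
$$

*Proof.* A single draw claims a given time with probability exactly $1/N$. Thus, for $t\in J_c$,

$$
\Pr[c\text{ owns }t]=\sum_{j=1}^N\Big(1-\frac1N\Big)^{j-1}\frac{x_c}N=p\,x_c. \tag{6}
$$

It follows that $\mathbb EA(\hat r)\ge p\sum_cx_c\sum_{t\in J_c}s_{r^c_t,t}$. It remains to show, for each $t<T$, that $X\triangleq q(\hat r_t,\hat r_{t+1})$ satisfies

$$
\mathbb EX\ge\sum_cx_c\,v_t(c)+(\rho z_2+\theta z_3)\lambda. \tag{7}
$$

Let $\mathcal D$ be the set of configurations that claim both $t$ and $t+1$, and put $\nu=\sum_{c\in\mathcal D}x_c$. A single draw claims neither time with probability $1-(2-\nu)/N\ge1-2/N$. We bound the contribution to $\mathbb EX$ of four kinds of events, all of which are pairwise disjoint.

*(a) Time $t+1$ is owned by a given $c\notin\mathcal D$.* Here $t\notin J_c$, $t+1\in J_c$ and $X\ge\ell(r^c_{t+1})$. By (6), the contribution is at least $x_cv_t(c)$.

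*(b) Time $t$ is owned by a given $c$, and $t+1$ is vacant.* Here $t\in J_c$, $t+1\notin J_c$ and $X=q^c_t$. The event occurs when some draw equals $c$, all earlier draws claim neither time, and no later draw claims $t+1$. Its probability is at least

$$
\sum_{j=1}^N\Big(1-\frac2N\Big)^{j-1}\frac{x_c}N\Big(1-\frac1N\Big)^{N-j}=(z_1-z_2)x_c=\mu x_c .
$$

The contribution is again at least $x_cv_t(c)$.

*(c) Time $t+1$ is owned by a given $c\in\mathcal D$.* By (1), $X\ge\rho q^c_t$. If $c$ also owns $t$, then $X=q^c_t$. The probability that $c$ owns both times is at least

$$
\sum_{j=1}^N\Big(1-\frac2N\Big)^{j-1}\frac{x_c}N=\frac{1-z_2}2\,x_c .
$$

Together with (6), this gives a contribution of at least $x_c\big(p\rho+\theta(1-z_2)/2\big)q^c_t$.

*(d) Both times are vacant.* By (1), $X\ge\rho\,q(w_{t+\tau},w_{t+1+\tau})$. If $t-1$ is also vacant, then $X=q(w_{t+\tau},w_{t+1+\tau})$. This last score has mean $\lambda$ and is independent of the drawn configurations. The two times are vacant with probability

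$$
\Big(1-\frac{2-\nu}N\Big)^N=z_2\Big(1+\frac\nu{N-2}\Big)^N\ge z_2(1+\nu),
$$

and all three are vacant with probability at least $z_3$. Since $\lambda\ge q^c_t/2$ by Lemma 1, the contribution is at least

$$
(\rho z_2+\theta z_3)\lambda+\rho z_2\nu\lambda\ \ge\ (\rho z_2+\theta z_3)\lambda+\sum_{c\in\mathcal D}x_c\,\frac{\rho z_2}2\,q^c_t .
$$

We now combine (c) and (d). For $c\in\mathcal D$, the total coefficient of $x_cq^c_t$ is

$$
p\rho+\frac{\theta(1-z_2)+\rho z_2}2=p\rho+\frac14+\frac{(\theta-\frac12)(1-2z_2)}2\ \ge\ p\rho+\mu,
$$

by (2) and (3). So these configurations also contribute at least $x_cv_t(c)$, which proves (7). ∎

*Proof of Theorem 1.* We use the smallest level of the instance, raised to $1/3$ if necessary. This suffices because $\alpha$ is non-increasing and is constant on $[0,1/3]$. Outside the cases solved exactly in Section 3.1, we run Algorithm 1. All constants in $O(\cdot)$ below are absolute.

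By Lemmas 3 and 4, the walk found in step 2 has value at least

$$
pA^*+(p\rho+\mu)Q^*+(\rho z_2+\theta z_3)\Lambda .
$$

The coefficients of $Q^*$ and $\Lambda$ sum to $1-\theta(1-z_1+z_2-z_3)$. Define

$$
\kappa\triangleq1-e^{-1}+e^{-2}-e^{-3}=(1-1/e)(1+e^{-2}),\qquad W\triangleq(1-1/e)A^*+(1-\kappa\theta)Q^* .
$$

By Lemma 1, (3) and $N\ge L$, the walk has value at least $W-O(1/L)\,\mathrm{OPT}$.

Since $k\ge L^3$, its number of distinct states is at most

$$
NB+L\le(1+2/L)^2k+L^2+3L\le(1+6/L)k .
$$

So step 3 makes at most $6k/L$ replacements. Every term of $F$ is non-negative and involves at most two states. Each replacement therefore retains at least a fraction $1-2/k$ of the current value, and together they retain at least a fraction $1-12/L$.

The best shift of $w$ has at most $L\le k$ states and, by Lemma 1, value at least $(1-2/L)Q^*$. Hence the output is feasible and

$$
f(\mathcal S)\ge\max\{W,Q^*\}-O(1/L)\,\mathrm{OPT}.
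$$

If $\kappa\theta\le1/e$, then $W\ge(1-1/e)\,\mathrm{OPT}$. Otherwise, $\omega\triangleq1/(1-1/e+\kappa\theta)$ lies in $(0,1)$, and

$$
\max\{W,Q^*\}\ge\omega W+(1-\omega)Q^*=\omega(1-1/e)(A^*+Q^*)=\frac{\mathrm{OPT}}{1+(1+e^{-2})\theta}.
$$

Substituting $\theta=2\varepsilon/(1+\varepsilon)$ and taking $L$ to be a sufficiently large even integer of order $1/\delta$ completes the proof. ∎

The degree of the running time in Theorem 1 grows as $\delta$ decreases. We next give budget-independent guarantees for two fast algorithms. The second of them uses the facility location function

$$
g(\mathcal S)\triangleq\max_{i\in\mathcal S}s_{i,1}+\sum_{t=2}^T\max_{i\in\mathcal S}\big(s_{i,t}+\ell(i)\big)\ \le\ f(\mathcal S).
$$

**Theorem 2** *Consider an instance of any level $\varepsilon\in[0,1]$ with $k\ge2$.*

*(i) The greedy algorithm applied to $f$ has ratio at least*

$$
\frac{1-\varepsilon}{1+3\varepsilon}\big(1-e^{-1-\theta}\big)\ge(1-4\varepsilon)(1-1/e).
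$$

*(ii) Starting from a state $j^*$ that maximizes $\ell$ and making $k-1$ greedy steps on $g$ takes $O(M^2+kMT)$ operations, and has ratio at least $\min\{1-1/e-1/k,\ \rho\}$.*

*Proof.* (i) We claim that every set $\mathcal S$ satisfies

$$
\sum_{i\in O}\big(f(\mathcal S\cup\{i\})-f(\mathcal S)\big)\ge\rho\,\mathrm{OPT}-(1+\theta)f(\mathcal S). \tag{8}
$$

For $\mathcal S=\varnothing$, the left side is at least $A^*+\sum_{t\ge2}q(o_t,o_t)\ge A^*+\rho Q^*$, by (1).

Otherwise, let $r$ attain $f(\mathcal S)$. For $i\in O$, obtain $r^i$ from $r$ by writing $i$ at every time $t$ with $o_t=i$. The left side of (8) is at least $\sum_{i\in O}(F(r^i)-F(r))$, and the similarity terms in this sum total $A^*-A(r)$. If $o_t\ne o_{t+1}$, the transition from $t$ to $t+1$ contributes

$$
q(r_t,o_{t+1})+q(o_t,r_{t+1})-2q(r_t,r_{t+1})\ge\rho\,q(o_t,o_{t+1})-(1+\theta)\,q(r_t,r_{t+1}),
$$

by (1). If $o_t=o_{t+1}$, it contributes $q(o_t,o_{t+1})-q(r_t,r_{t+1})$, which obeys the same bound. Summing over $t$ gives (8).

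A greedy step gains at least $1/k$ times the left side of (8). After $k$ steps, the right side is therefore at most $(1-(1+\theta)/k)^k\rho\,\mathrm{OPT}\le e^{-1-\theta}\rho\,\mathrm{OPT}$. Since $\rho/(1+\theta)=(1-\varepsilon)/(1+3\varepsilon)$, the claim follows.

(ii) By (1), $g(O)\ge A^*+\rho Q^*$ and $g(\{j^*\})\ge(T-1)\ell(j^*)\ge\rho Q^*$. As $g$ is monotone and submodular, each greedy step gains at least $(g(O)-g(\mathcal S))/k$. Let $\gamma=1-(1-1/k)^{k-1}\ge1-1/e-1/k$. The output then satisfies

$$
f(\mathcal S)\ge g(\mathcal S)\ge\gamma\,g(O)+(1-\gamma)\,g(\{j^*\})\ge\gamma A^*+\rho Q^* .
$$

Computing $\ell$ takes $O(M^2)$ operations, and each step takes $O(MT)$. ∎

## 4. Hardness of Approximation

In this section, we show that the ratio must eventually fall below $1-1/e$ as $\varepsilon$ grows, at nearly the rate given by Theorem 1.

**Theorem 3** *For all fixed $\varepsilon\in[0,1]$ and $\delta>0$, it is NP-hard to approximate instances of level $\varepsilon$ within*

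$$
\min\Big\{1-\frac1e,\ \frac{1+\varepsilon}{1+3\varepsilon}\Big\}+\delta .
$$

*This holds even when the scores are shifted log-probabilities of a Markov chain.*

*Proof.* Zero initial and transition scores are shifted log-probabilities of the uniform chain, and they have every level. With these scores and similarities in $\{0,1\}$, the problem is maximum coverage. So Fact 1 gives the first bound.

The second bound equals $1/(1+\theta)$. An instance of a smaller level also has level $\varepsilon$, so by continuity we may assume that $\varepsilon$ is rational. Fix a large integer $h$. Take a Label Cover instance from Fact 2 with $\eta=h^{-3}$, $|U|=|V|=n$ and common degree $d$.

*Construction.* For $0\le j\le h$, the *positions in layer $j$* are the tuples in $V^j\times U^{h-j}$. A *real state* is a pair $(y,a)$, where $y$ is a position and $a\in\Sigma^h$. A transition from $(y,a)$ to $(y',a')$ is *good* if, for some $j\in[h]$:

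- $y$ is in layer $j-1$ and $y'$ is in layer $j$;
- $y$ and $y'$ agree outside coordinate $j$;
- $(y_j,y'_j)\in E$ and $(a_j,a'_j)\in R_{y_jy'_j}$.

Let $\Delta$ be the number of real states, and add $\Delta$ *dummy states*. For each state, real or dummy, declare transitions to dummy states good until exactly $\Delta$ good transitions leave it. Note that no good transition leads from a dummy state to a real state.

Set $q=1$ on good transitions and $q=\rho$ on all others, with $q^0=0$ and $\beta=1$. The instance has level $\varepsilon$. Moreover, $Z=\sum_je^{q(i,j)}$ does not depend on $i$, so $q$ is the shifted logarithm of the stochastic matrix $e^{q(i,j)}/Z$.

The timeline consists of one *block* of $h+1$ consecutive times for each tuple $((u_1,v_1),\dots,(u_h,v_h))\in E^h$. At step $j=0,\dots,h$ of this block, the *scheduled position* is

$$
(v_1,\dots,v_j,u_{j+1},\dots,u_h).
$$

A real state has similarity $\theta$ at the times when its position is scheduled. All other similarities are zero. The budget is the number of positions, $k=(h+1)n^h$. We have $T=(h+1)|E|^h$, and each position is scheduled exactly $d^h=T/k$ times. For fixed $h$, the construction has polynomial size.

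*Completeness.* Suppose a labeling satisfies all edges. At each position, select the state that labels every coordinate accordingly. The walk through the selected states at the scheduled positions earns $\theta$ at every time, and all its transitions within blocks are good. Hence

$$
\mathrm{OPT}\ge\theta T+h|E|^h\ge(1+\theta-1/h)\,T. \tag{9}
$$

*Soundness.* Suppose the Label Cover value is at most $h^{-3}$, and let $r$ be a walk with at most $k$ distinct states. Call $t$ *matched* if $r_t$ is a real state at the scheduled position. Let $m$ be the number of matched times, and let $b$ be the number of transitions of $r$ that are not good. Then

$$
F(r)=T-1+\theta(m-b).
$$

A *hit* is a good transition of $r$ within a block whose two times are both matched. Let $H$ be the number of hits.

Consider two matched steps $j<j'$ of one block with no matched step between them, and suppose that all transitions between them are good. Then all intermediate states are real. These transitions change coordinates $j+1,\dots,j'$ of the position, in this order and exactly once each. The two end positions therefore determine all intermediate positions, which must be the scheduled ones. Since no intermediate step is matched, $j'=j+1$, and the transition is a hit.

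Thus every matched time other than the first in its block can be charged to a distinct transition that is either a hit or not good. This gives

$$
m-b\le\frac T{h+1}+H .
$$

To bound $H$, call a position *crowded* if $r$ uses more than $h$ states at it. There are at most $k/h$ crowded positions, and they are scheduled at no more than $T/h$ times in total. So at most $2T/h$ hits involve a crowded position.

For the other hits, fix $j\in[h]$ and all edges $(u_i,v_i)$ with $i\ne j$. Associate with each vertex $y\in U\cup V$ the position

$$
(v_1,\dots,v_{j-1},y,u_{j+1},\dots,u_h).
$$

If $r$ uses between $1$ and $h$ states at this position, choose one of them uniformly and independently, and give $y$ its $j$-th label. Label the remaining vertices arbitrarily.

Each choice of $(u_j,v_j)\in E$ now determines a block. If that block has a hit from step $j-1$ to step $j$ with neither position crowded, the random labeling satisfies $(u_j,v_j)$ with probability at least $h^{-2}$. No labeling satisfies more than $h^{-3}|E|$ edges, so at most $|E|/h$ edges give such a hit. Summing over $j$ and the fixed edges, there are at most $|E|^h\le T/h$ such hits.

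Altogether $H\le3T/h$, and so $\mathrm{OPT}\le(1+4/h)T$. The ratio of this bound to (9) tends to $1/(1+\theta)$ as $h\to\infty$, which proves the theorem. ∎

**Corollary 1** *Assume P $\ne$ NP, and let $\alpha^*(\varepsilon)$ be the supremum of the ratios achievable in deterministic polynomial time at level $\varepsilon$. Then:*

1. *$\alpha^*(\varepsilon)=1-1/e$ for $\varepsilon\le\big(2(e-1)(1+e^{-2})-1\big)^{-1}\approx0.3446$.*
2. *$\alpha^*(\varepsilon)<1-1/e$ for $\varepsilon>1/(2e-3)\approx0.4104$.*
3. *For every $\varepsilon$, $\alpha(\varepsilon)\ge\frac2{2+e^{-2}}\,\alpha^*(\varepsilon)$.*
4. *For arbitrary non-negative scores, $\frac1{2+e^{-2}}\le\alpha^*(1)\le\frac12$.*

*Proof.* Theorems 1 and 3 give $\alpha\le\alpha^*\le\alpha^+$. The first two claims follow by finding where the two terms in each minimum are equal. For the third, the ratio of the second terms is $(1+\theta)/(1+(1+e^{-2})\theta)$, which is smallest at $\theta=1$. The last claim is the case $\varepsilon=1$. ∎

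## 5. Conclusions

We showed that sequential facility location has the same approximation threshold, $1-1/e$, as ordinary facility location for every budget and every $\varepsilon\le0.344$. This includes all models in which the scores entering a state differ by at most a factor of two. With no assumption on the non-negative scores, the threshold lies between $0.468$ and $1/2$. We have not determined the exact threshold for $\varepsilon$ beyond the range in Corollary 1(1). It also remains open whether the ratio of Theorem 1 can be reached at a cost comparable to that of the greedy algorithm.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 1998.

Bian, A. A., Buhmann, J. M., Krause, A., and Tschiatschek, S. Guarantees for greedy maximization of non-submodular functions with applications. In *International Conference on Machine Learning*, 2017.

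Borradaile, G., Heeringa, B., and Wilfong, G. The knapsack problem with neighbour constraints. *Journal of Discrete Algorithms*, 16, 2012.

Chen, W., Teng, S.-H., and Zhang, H. Capturing complementarity in set functions by going beyond submodularity/subadditivity. In *Innovations in Theoretical Computer Science*, 2019.

Dinur, I., Guruswami, V., Khot, S., and Regev, O. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34, 2005.

Elhamifar, E. Sequential facility location: Approximate submodularity and greedy algorithm. In *International Conference on Machine Learning*, PMLR 97:1784–1793, 2019.

Elhamifar, E. and De Paolis Kaluza, M. C. Subset selection and summarization in sequential data. In *Neural Information Processing Systems*, 2017.

Feige, U. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.

Fleischer, L., Goemans, M. X., Mirrokni, V. S., and Sviridenko, M. Tight approximation algorithms for maximum general assignment problems. In *Symposium on Discrete Algorithms*, 2006.

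Frederickson, G. N. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing*, 14, 1985.

Horel, T. and Singer, Y. Maximization of approximately submodular functions. In *Neural Information Processing Systems*, 2016.

Mitrovic, M., Feldman, M., Krause, A., and Karbasi, A. Submodularity on hypergraphs: From sets to sequences. In *Artificial Intelligence and Statistics*, 2018.

Nemhauser, G. L., Wolsey, L. A., and Fisher, M. L. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming*, 14, 1978.

Raz, R. A parallel repetition theorem. *SIAM Journal on Computing*, 27, 1998.

Sviridenko, M., Vondrák, J., and Ward, J. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42, 2017.

Tschiatschek, S., Singla, A., and Krause, A. Selecting sequences of items via submodular maximization. In *AAAI*, 2017.
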